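# On the Exact Ranks of the Facet Defining Inequalities of the Mixed-Integer Bilinear Covering Set

Claude

*Autonomous unpublished manuscript*

**Abstract** Each nontrivial facet of the convex hull of the mixed-integer bilinear covering set is assembled from $p$ distinct rows of an infinite table. Rahman and Mahajan showed that its split-rank over a convex relaxation is at least two when $p\ge2$, and derived it from the nonconvex relaxation with a $(p+1)$-term disjunction. We determine the split-rank of every such facet. It is one, two or infinite, and it does not change if the nonconvex constraint is enforced in every round. For $p,t\ge 2$, the $t$-branch split-rank over the nonconvex relaxation is at most $\lceil (p-1)/(t-1)\rceil$, with equality when the row numbers grow fast enough. When the row numbers are close together, it equals $1+\lceil\log_\beta(p/t)\rceil$, where $\beta=\binom{t}{\lfloor t/2\rfloor}$. For fast growing rows, a single disjunction covering all integer points needs $p+1$ terms. If only the nonnegative integer points must be covered, the minimum number of terms is two or three, and we decide which for every facet.

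**Keywords** Mixed-integer programming · bilinear covering set · disjunctive cut · split-rank · multi-branch split.

## 1 Introduction

This article concerns the mixed-integer bilinear covering set

$$S=\Big\{(x,y)\in\mathbb Z^n_+\times\mathbb R^n_+:\ \sum_{i=1}^n x_iy_i\ge r\Big\},\qquad r>0,$$

which models a demand constraint of the trim-loss problem. Dropping integrality gives a relaxation $R$ that is nonconvex for $n\geq2$. Tawarmalani, Richard and Chung [12] proved that

$$\hat R=conv(R)=\Big\{(x,y)\in\mathbb R^n_+\times\mathbb R^n_+:\ \sum_{i=1}^n\sqrt{x_iy_i/r}\ge1\Big\},$$

and they also described $conv(S)$. A nontrivial facet of $conv(S)$ assigns a positive integer, called a row, to each index $i$. Let $j_1<\dots<j_p$ be the distinct rows that it uses.

The closest earlier work is that of Rahman and Mahajan [10]. Over $\hat R$, they showed that the facets with $p=1$ have split-rank one and the others have split-rank at least two (Proposition 4, Theorem 2 and Corollary 2 there). A facet with two rows other than the first cuts off a mixed-integer point of $\hat R$ (Proposition 6). They therefore turned to $R$, and derived every facet from it by a disjunction with $p+1$ atoms (Theorem 3). This leaves open the exact ranks, whether repeated splits on $R$ can replace the large disjunction, and whether $p+1$ atoms are needed. We obtain the following answers.

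- The split-rank is one if $p=1$, two if $p=2$ and $j_1=1$, and infinite otherwise. This holds over both $\hat R$ and $R$ (Theorem 1). The infinite rank over $\hat R$ follows from [10]. Over $R$ it needs a different argument, since every mixed-integer point of $R$ satisfies the facet.
- For $p,t\ge2$, the $t$-branch split-rank over $R$ is at most $\lceil(p-1)/(t-1)\rceil$, and for fixed $t$ it is at least logarithmic in $p$. We find it exactly when $j_1\ge2$ and $j_{q+1}\ge24p\,j_q^2$ for all $q<p$, and also when $j_p\le2j_1-2$ (Theorem 2).
- If a disjunction need only cover $\mathbb Z^n_+$, the $p+1$ atoms can be replaced by at most three. We find the minimum for every facet (Theorem 3).
- If it must cover $\mathbb Z^n$, as in [10], three atoms per round derive every facet from $R$ in finitely many rounds. For the fast growing rows above, one round needs $p+1$ atoms (Theorem 4).

Section 7 settles a question of [10] on cutting stock bounds.

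Infinite split-rank was discovered by Cook, Kannan and Schrijver [3]. Li and Richard [7] introduced $t$-branch splits, and Dash and Günlük [5] gave examples of infinite $t$-branch rank for every $t$. Dash and Dubey [4] proved the tight bound $\lceil n/t\rceil$ for polytopes in the unit cube, and Jörg [6] studied disjunctions with a prescribed number of atoms. These results concern polyhedral relaxations, but we borrow ideas from this literature. Our upper bounds resemble the sequential convexification of Balas [1]. Lemma 2 is a uniform version of the relative interior argument of Basu, Cornuéjols and Margot [2], and our volume estimates for splits are in the spirit of [5].

After rescaling $y$, we take $r=1$. We write $N=\{1,\dots,n\}$ and denote the unit vectors by $e_i$. As in [10], $\mathcal L(i,u,v)$ is the point $(ue_i,ve_i)$, and square brackets denote the set defined by the enclosed inequalities. For $I\subseteq N$, $\mathbb R^I$ is the span of $\{e_i:i\in I\}$, and $E_I=\mathbb R^I\times\mathbb R^I$.

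## 2 Definitions and terminology

**Definition 1 (Disjunction)** A *disjunction* is a finite union $D\subseteq\mathbb R^n$ of polyhedra, called *atoms*, that contains $\mathbb Z^n$. If the union is only required to contain $\mathbb Z^n_+$, we call it an *orthant disjunction*. We identify $D$ with $\{(x,y):x\in D\}$. An inequality is a *cut for $Q$ from $D$* if it is valid for $Q\cap D$.

Both kinds contain $S$, so both give valid cuts.

**Definition 2 (Split)** A *split* is a pair $(\pi,\pi_0)\in\mathbb Z^n\times\mathbb Z$. Its *strip* is $[\pi_0<\pi^Tx<\pi_0+1]$. A *$t$-branch split disjunction* is the complement of the union of $t$ strips, which may be empty or repeated.

Since $(-\pi,-\pi_0-1)$ has the same strip, we always assume $\pi_0\ge0$.

**Definition 3 (Rank)** For a family $\mathcal D$ of disjunctions and $Q\in\{R,\hat R\}$, let

$$Q^{(0)}=Q,\qquad Q^{(m+1)}=Q\cap\bigcap_{D\in\mathcal D}cl\,conv\big(Q^{(m)}\cap D\big).$$

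The *rank* of an inequality over $Q$ is the least $m$ for which it is valid for $Q^{(m)}$, or $\infty$ if there is none. We denote the rank over $R$ by $\rho_t$ when $\mathcal D$ consists of the $t$-branch split disjunctions, and by $\sigma_k$ when it consists of the disjunctions with at most $k$ atoms. The case $t=1$ gives the *split-rank*.

For $\hat R$ this is the usual definition. For $R$, each round adds all cuts and keeps the nonconvex constraint. We use three immediate facts.

- $R^{(m)}\subseteq\hat R^{(m)}$.
- $R^{(m)}$ is the intersection of $R$ with a convex set containing $S$.
- Let $\varphi$ be continuous and concave on the orthant. If $\varphi\ge1$ on $Q^{(m)}\cap D$ for one $D\in\mathcal D$, then $\varphi\ge1$ on $Q^{(m+1)}$.

## 3 The facets of $conv(S)$

Let $J_1,\dots,J_p$ partition $N$ into nonempty *blocks*, and let $j_1<\dots<j_p$ be positive integers. Put $P=\{1,\dots,p\}$ and

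$$X_q=\sum_{i\in J_q}x_i,\quad Y_q=\sum_{i\in J_q}y_i,\quad a_q=\frac1{2j_q-1},\quad b_q=\frac{j_q(j_q-1)}{2j_q-1}.$$

By [12] (see also [10, Section 4]), $conv(S)$ is described by nonnegativity and the facet defining inequalities

$$\ell(x,y):=\sum_{q\in P}(a_qX_q+b_qY_q)\ \ge\ 1.\tag{F}$$

We fix one such inequality and number the variables so that $q\in J_q$ for each $q\in P$. Let $P^*=\{q\in P:j_q\ge2\}$. For $u>0$,

$$1-a_qu-\frac{b_q}{u}=\frac{a_q(j_q-u)(u-j_q+1)}{u},\tag{1}$$

which is positive exactly when $j_q-1<u<j_q$.

**Definition 4** The inequality (F) is

- *spread* if $j_1\ge2$ and $j_{q+1}\ge24p\,j_q^2$ for all $q<p$;
- *balanced* if $2j_p-1\le(2j_1-1)^2$;
- *narrow* if $j_p\le2j_1-2$.

Narrow inequalities are balanced. For fixed $n$, if each index draws its row uniformly from $\{1,\dots,M\}$, then (F) is balanced with probability tending to one as $M\to\infty$.

## 4 Some properties of the violating points of $R$

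### 4.1 Where the violating points lie

For $G\subseteq P$, define the continuous concave function

$$\varphi_G(x,y)=\sum_{q\in G}(a_qX_q+b_qY_q)+\sum_{q\in P\setminus G}\ \sum_{i\in J_q}\sqrt{x_iy_i}.$$

Then $\varphi_P=\ell$. At any nonnegative point,

$$G'\subseteq G\ \text{ and }\ X_q=0\ \text{ for all }q\in G\setminus G'\quad\Longrightarrow\quad\varphi_G\ge\varphi_{G'}.\tag{2}$$

The next proof starts with the reduction to one nonzero $y_i$ that underlies [10, Proposition 3].

**Lemma 1** *Let $(x,y)\in R$ and $\varphi_G(x,y)<1$. Then there is $h\in G$, called a critical block, such that $j_h-1<X_h<j_h$ and*

$$\sum_{q\in G\setminus\{h\}}a_qX_q<\frac{a_h(j_h-X_h)(X_h-j_h+1)}{X_h}\le a_h^2.\tag{3}$$

*In particular, $\sum_{q\in G,\,q<h}X_q<1$.*

*Proof* The vector $y$ dominates the convex combination of the vectors $e_i/x_i$, $x_i>0$, with weights $x_iy_i/x^Ty$. Since $\varphi_G(x,\cdot)$ is concave and nondecreasing, $\varphi_G(x,e_i/x_i)<1$ for some such $i$. Let $i\in J_h$. Then $h\in G$, for otherwise the square root term of $i$ equals one. As $0<x_i\le X_h$, we get

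$$\sum_{q\in G}a_qX_q+b_h/X_h<1.$$

By (1), this gives the first inequality in (3) and the range of $X_h$.

If $j_h=1$, the middle term of (3) is $1-X_h<1=a_h^2$. Otherwise it is at most $a_h/(4(j_h-1))\le a_h^2$. The last claim follows because $a_q\ge a_h$ for $q<h$, and $a_h\le1$. □

### 4.2 How violating points survive a round

For $q\in P$, let $v^q=\mathcal L(q,j_q,1/j_q)$. Let $w^q=\mathcal L(q,j_q-1,1/(j_q-1))$ if $j_q\ge2$, and $w^q=\mathcal L(q,1,2)$ if $j_q=1$. These points lie in $S$ and satisfy $\ell=1$. For nonempty $I\subseteq P$, the points $v^q,w^q$ with $q\in I$ form a basis of $E_I$, and $\ell$ is the sum of the coordinates in this basis.

Let $\Phi_I$ be the set of points of $E_I$ that have positive coordinates in this basis and satisfy $\ell=1$ and $x^Ty>1$. It is nonempty, because $x^Ty>1$ at the midpoint of $v^q$ and $w^q$.

**Lemma 2** *Let $I\subseteq P$ meet $P^*$. Let $\Psi\subset\Phi_I$ and $Z\subset E_I$ be compact, with $\ell<1$ on $Z$. There is $\delta>0$ such that, for all $(x,y)\in\Psi$ and all $z\in Z$, the point $\omega=(x,(1-\delta)y)$ lies in $R\cap conv(S\cup\{z\})$ and violates (F).*

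*Proof* By compactness, $\omega\in R$ for all small $\delta$. Also $\ell(\omega)<1$, since $b_qy_q>0$ for $q\in I\cap P^*$. Put

$$\theta=\frac{1-\ell(\omega)}{1-\ell(z)}>0.$$

As $\delta\to0$, we have $\theta\to0$ uniformly on $\Psi\times Z$. Hence, for one sufficiently small $\delta$, the vector $\omega-\theta z$ always has positive coordinates in the basis. Their sum is $\ell(\omega)-\theta\ell(z)=1-\theta$. Thus $\omega$ is a convex combination of $z$ and the points $v^q,w^q$. □

Given a family $\mathcal D$, call $I\subseteq P$ *alive at round $m$* if some point of $R^{(m)}\cap E_I$ violates (F). In that case the rank of (F) over $R$ exceeds $m$, and every superset of $I$ is alive too. By (1), every nonempty $I$ is alive at round $0$.

For $h\in I\subseteq P^*$, define

$$T_{I,h}=\Big\{x\in\mathbb R^I:\ x_q>0\ (q\in I),\ \ a_hx_h+\frac{b_h}{x_h}+2\sum_{q\in I\setminus\{h\}}a_qx_q<1\Big\}.$$

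This set is bounded and open in $\mathbb R^I$. Its closure contains the segment $\Sigma_h=\{ue_h:j_h-1<u<j_h\}$.

**Lemma 3** *Let $I\subseteq P^*$. Consider finitely many compact sets, each contained in some $T_{I',h}$ with $I'\subseteq I$ alive at round $m$. If every $D\in\mathcal D$ meets one of them, then $I$ is alive at round $m+1$.*

*Proof* We first lift $T_{I',h}$ continuously into $\Phi_{I'}$. Given $x\in T_{I',h}$, put $y_q=a_qx_q/b_q$ for $q\in I'\setminus\{h\}$, and determine $y_h$ from $\ell(x,y)=1$. The definition of $T_{I',h}$ gives $j_h-1<x_h<j_h$ and $y_h>1/x_h$, so $x^Ty>1$. Also $y_h\le(1-a_hx_h)/b_h<1/(j_h-1)$. Hence

$$(j_q-1)^2<x_q/y_q<j_q^2\qquad\text{for every }q\in I'.$$

This says that the coordinates in the basis are positive, so $(x,y)\in\Phi_{I'}$.

Let $K\subset T_{I',h}$ be one of the given sets, and let $z\in R^{(m)}\cap E_{I'}$ violate (F). Apply Lemma 2 to the lift of $K$ and to $\{z\}$. We obtain a compact set of violating points in $E_{I'}$ that projects onto $K$. It lies in $R\cap conv(S\cup\{z\})\subseteq R^{(m)}$.

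Let $Z$ be the union of these finitely many sets. For every $D\in\mathcal D$, the set $R^{(m)}\cap D$ contains $S$ and a point of $Z$. Applying Lemma 2 to $Z$ and one point of $\Phi_I$ gives a violating point of $R^{(m+1)}\cap E_I$. □

## 5 Split-ranks of the facets

In this section $\beta=\binom t{\lfloor t/2\rfloor}$. We put $f=t$ if (F) is narrow, and $f=t^2$ otherwise.

**Proposition 1** *For $t$-branch split disjunctions with $t\ge1$, and for $m\ge1$, every $I\subseteq P^*$ with $|I|>f\beta^{m-1}$ is alive at round $m$.*

*Proof* Use induction on $m$, combining Lemma 3 with Proposition 6 in the Appendix. Take $s=0$ there for the first round, and $s=f\beta^{m-1}$ to pass from round $m$ to round $m+1$. □

### 5.1 The case $t=1$

**Theorem 1** *The split-rank of (F) is the same over $R$ and over $\hat R$. It is one if $p=1$, two if $p=2$ and $j_1=1$, and infinite in all other cases.*

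*Proof* It suffices to prove the upper bounds over $\hat R$ and the lower bounds over $R$.

Let $\gamma=\sum_{i\notin J_p}\sqrt{x_iy_i}$. We claim that

$$a_pX_p+b_pY_p+2\gamma\ge1\tag{4}$$

at every point of $\hat R$ outside the strip $[j_p-1<X_p<j_p]$. This is clear if $\gamma\ge1$. Otherwise the Cauchy–Schwarz inequality gives $X_pY_p\ge(1-\gamma)^2>0$, and by (1),

$$a_pX_p+b_pY_p\ge(1-\gamma)^2\Big(a_pX_p+\frac{b_p}{X_p}\Big)\ge(1-\gamma)^2\ge1-2\gamma.$$

Hence (4) holds on $\hat R^{(1)}$.

CASE A: $p=1$. Here (4) is (F). The rank is not zero because $P$ is alive at round $0$.

CASE B: $p=2$ and $j_1=1$. On $[X_1\ge1]$ we have $\ell\ge X_1\ge1$. On $\hat R^{(1)}\cap[X_1\le0]$ we have $\gamma=0$, so (4) gives (F). The rank is thus at most two.

For the lower bound, let $u=j_2-\frac12$, and consider the violating points

$$Z=\big\{\mathcal L(1,\tfrac14,4),\ \mathcal L(1,\tfrac34,\tfrac43),\ \mathcal L(2,u,1/u)\big\}\subset R.$$

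A strip containing the first two has $\pi_1=1$ and $\pi_0=0$. It misses the third, since $u>1$. So every split disjunction meets $Z$. Lemma 2, applied to $Z$ and one point of $\Phi_{\{1,2\}}$, gives a violating point of $R^{(1)}$.

CASE C: $|P^*|\ge2$. For $t=1$ we have $f=\beta=1$. By Proposition 1, $P^*$ is alive at every round. □

### 5.2 The case $t\ge2$

For $B\subseteq P$, let $H_B=[X_q\le j_q-1\text{ for all }q\in B]$.

**Proposition 2** *Let $t\ge2$ and $m\ge1$. Let $\mathcal D$ consist either of the $t$-branch split disjunctions or of the disjunctions with at most $t+1$ atoms. If $|G|\le m(t-1)+1$, then $\varphi_G\ge1$ on $R^{(m)}$.*

*Proof* Let $B$ consist of the $|B|$ smallest elements of $G$. For $q\in B$, put

$$D_q=[X_q\ge j_q]\cap H_{\{q'\in B\,:\,q'<q\}}.$$

These atoms are a variant of those in [10, Theorem 3]. We claim that $\varphi_G\ge1$ on $R\cap D_q$. Otherwise, let $h$ be a critical block. If $h\le q$, then $h\in B$ and the constraints of $D_q$ exclude $j_h-1<X_h<j_h$. If $h>q$, then Lemma 1 gives $X_q<1\le j_q$. Both are contradictions.

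For $m=1$, take $B=G$. The atoms $D_q$, $q\in G$, together with $H_G$ cover everything outside the at most $t$ strips $[j_q-1<X_q<j_q]$. No point of $H_G$ has a critical block. Thus $\varphi_G\ge1$ on all these atoms, which number at most $t+1$.

To pass from $m$ to $m+1$, take $|B|=\min\{t-1,|G|\}$. Use the atoms $D_q$, $q\in B$, together with

$$H_B\cap\Big[\sum_{q\in B}X_q\ge1\Big]\qquad\text{and}\qquad H_B\cap\Big[\sum_{q\in B}X_q\le0\Big].$$

There are at most $t+1$ atoms. They cover everything outside at most $t$ strips, namely $[j_q-1<X_q<j_q]$ for $q\in B$ and $[0<\sum_{q\in B}X_q<1]$.

On the first new atom, a critical block would lie outside $B$, and Lemma 1 would give $\sum_{q\in B}X_q<1$. So $\varphi_G\ge1$ there. At points of $R^{(m)}$ in the second, (2) and induction give $\varphi_G\ge\varphi_{G\setminus B}\ge1$. □

Balanced inequalities can be derived much faster.

**Proposition 3** *Let (F) be balanced, $t\ge2$ and $m\ge1$. For $t$-branch split disjunctions, $\varphi_G\ge1$ on $R^{(m)}$ whenever $|G|\le t\beta^{m-1}$.*

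*Proof* Proposition 2 gives the case $m=1$. Now let $|G|\le t\beta^m$. Partition $G$ into possibly empty sets $G_A$ of size at most $t\beta^{m-1}$, indexed by the $\lfloor t/2\rfloor$-element subsets $A$ of $\{1,\dots,t\}$. Use the strips $[0<W_\tau<1]$, where

$$W_\tau=\sum_{A\ni\tau}\ \sum_{q\in G_A}X_q,\qquad\tau=1,\dots,t.$$

Suppose that a point of $R^{(m)}$ outside these strips has $\varphi_G<1$, with critical block $h\in G_A$. Since $a_h^2\le a_1^2\le a_p$, inequality (3) gives $\sum_{q\in G\setminus\{h\}}X_q<1$. For $\tau\notin A$ we therefore have $W_\tau<1$, and so $W_\tau=0$.

Every index set $A'\ne A$ contains some $\tau\notin A$. Hence $X_q=0$ for all $q\in G\setminus G_A$. By (2) and induction, $\varphi_G\ge\varphi_{G_A}\ge1$, a contradiction. □

Suppose next that (F) is spread and $p\ge2$. For $h\in P$, put $I_h=\{h,\dots,p\}$ and

$$K_h=\big\{x\in\mathbb R^{I_h}:\ x_h=j_h-\tfrac12,\ \ 1\le x_q\le p+1\ \ (h<q\le p)\big\}.$$

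Then $K_h\subset T_{I_h,h}$. Indeed, $a_hx_h+b_h/x_h=1-a_h^2/2$ on $K_h$, which settles the case $h=p$. For $h<p$ we have $2j_{h+1}-1>12p(2j_h-1)^2$ and $\sum_{q>h}a_q\le2a_{h+1}$. Therefore

$$2\sum_{q>h}a_qx_q\le4(p+1)a_{h+1}\le6p\,a_{h+1}<a_h^2/2.$$

**Proposition 4** *If (F) is spread and $p,t\ge2$, then $\rho_t\ge\lceil(p-1)/(t-1)\rceil$.*

*Proof* We may assume $t<p$. Say that a split has *type $h$* if $\pi_q=0$ for $h<q\le p$ and

$$\pi_h(j_h-\tfrac12)=\pi_0+\tfrac12.$$

Then $\pi_h\ne0$, so a split has at most one type.

If $t$ strips cover $K_h$, one of them has type $h$. To see this, note that a strip with $\pi_q\neq0$ for some $h<q\le p$ covers at most a fraction $1/p$ of the box $K_h$. As $t<p$, some strip with $\pi_q=0$ for all these $q$ meets $K_h$. The number $\pi_h(j_h-\frac12)$ is then a multiple of $\frac12$ strictly between $\pi_0$ and $\pi_0+1$, as required.

It follows that $t$ strips cannot cover all of $K_{p-t},\dots,K_p$. By Lemma 3, $I_{p-t}$ is alive at round $1$.

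Suppose that $I_g$ is alive at round $m$, where $t\le g\le p-1$. Fix $x^*\in T_{I_g,g+1}$ with $x^*_g<1$. If $t$ strips cover $K_{g-t+1},\dots,K_g$, then their types are exactly $g-t+1,\dots,g$. Those of type less than $g$ miss $\mathbb R^{I_g}$. The one of type $g$ meets $\mathbb R^{I_g}$ only where $|x_g-j_g+\frac12|<\frac12$, and there $x_g>1$. So none of them contains $x^*$. Lemma 3, applied to these $t$ boxes and $\{x^*\}$, shows that $I_{g-t+1}$ is alive at round $m+1$.

Thus $I_{p-1-m(t-1)}$ is alive at round $m\ge1$ whenever $m(t-1)<p-1$. □

**Theorem 2** *Let $p,t\ge2$, and put $\rho^*=1+\lceil\log_\beta(p/t)\rceil$.*

1. *Every inequality (F) satisfies*
$$1+\log_\beta\frac{|P^*|}{t^2}\ \le\ \rho_t\ \le\ \Big\lceil\frac{p-1}{t-1}\Big\rceil.$$
2. *If (F) is spread, then $\rho_t=\lceil(p-1)/(t-1)\rceil$.*
3. *If (F) is balanced, then $\rho_t\in\{\rho^*-1,\rho^*\}$.*
4. *If (F) is narrow, then $\rho_t=\rho^*$.*

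*Proof* Propositions 1 and 2 give the first statement, and Proposition 4 then gives the second.

Since $\beta\ge t$, the number $\rho^*$ is the least $m\ge1$ with $p\le t\beta^{m-1}$. So Proposition 3 gives $\rho_t\le\rho^*$ in the balanced case. In that case $P^*=P$, and the first statement with $\beta\ge t$ gives $\rho_t\ge\log_\beta(p/t)$. Hence $\rho_t\ge\rho^*-1$. In the narrow case $f=t$, and Proposition 1 gives $\rho_t\ge\rho^*$. □

For example, the rows $100,\dots,163$ give $\rho_1=\infty$, $\rho_2=6$ and $\rho_6=2$, while rank one needs $t\ge64$. A spread inequality with the same number of rows has $\rho_2=63$.

## 6 Disjunctions with few atoms

We first let the disjunction use the nonnegativity of $x$.

**Theorem 3** *The least number of atoms in an orthant disjunction from which (F) is a cut for $R$ is three if $j_1=1$ and $p\ge2$. In all other cases it is two.*

*Proof* One atom never suffices, since it would contain $\mathbb R^n_+$. If $p=1$, the split $[X_1\le j_1-1]\vee[X_1\ge j_1]$ works by Lemma 1. Let $p\ge2$, and put

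$$D'=H_{P^*},\qquad D''=\Big[\sum_{q\in P^*}\frac{X_q}{j_q}\ge1\Big].$$

These two atoms cover $\mathbb Z^n_+$. Consider a point of $R$ that violates (F) and has a critical block $h\in P^*$. It is not in $D'$. We have $1/j_q<2a_q$, $2a_h<1$ and $(X_h-j_h+1)/X_h<1/j_h$. So (3) gives

$$\sum_{q\in P^*\setminus\{h\}}\frac{X_q}{j_q}<\frac{j_h-X_h}{j_h},$$

and the point is not in $D''$ either.

If $j_1\ge2$, then $P^*=P$, so (F) is a cut from $D'\vee D''$. If $j_1=1$, use

$$[X_1\ge1]\ \vee\ \big([X_1\le0]\cap D'\big)\ \vee\ \big([X_1\le0]\cap D''\big).$$

On the first atom $\ell\ge1$. On the other two a critical block would lie in $P^*$, which we have just excluded.

Finally, let $j_1=1$ and suppose that two atoms suffice. One of them contains two of the points $e_1$, $(j_2-1)e_2$ and $j_2e_2$, and hence their midpoint. The midpoint $(j_2-\frac12)e_2$ is the $x$-part of a violating point of $R$, by (1). The other midpoints are $\frac12e_1+\frac u2e_2$ with $u\le j_2$. With $y=2e_1$ they give points of $R$ at which $\ell=\frac12+\frac12a_2u<1$. Each case is a contradiction. □

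Covering all of $\mathbb Z^n$ can be much more expensive.

**Theorem 4** *Let $p\ge2$.*

1. *Every inequality (F) satisfies $\sigma_k\le\lceil(p-1)/(k-2)\rceil$ for $k\ge3$.*
2. *If (F) is spread, then $\sigma_k\ge\lceil p/(k-1)\rceil$ for $k\ge2$. In particular, $\sigma_k=1$ if and only if $k\ge p+1$.*

*Proof* The first statement is Proposition 2 with $t=k-1$.

For the second, let $1\le g\le p-k+1$, and let $D$ have at most $k$ atoms. Apply Proposition 7 of the Appendix in $\mathbb R^{I_g}$. It gives a subspace $L\subseteq\mathbb R^{I_g}$, of codimension at most $k-1$ there, with $(\mathbb Z^n\cap\mathbb R^{I_g})+L\subseteq D$.

The $k$ coordinates $g,\dots,g+k-1$ cannot all vanish on $L$. So some $w\in L$ has its first nonzero coordinate $h$ in this range. Scale $w$ so that $w_h=j_h-\frac12$, and add an integer vector that brings the coordinates $h+1,\dots,p$ into $[1,2)$. The result lies in $K_h\cap D$.

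Thus every $D$ meets one of $K_g,\dots,K_{g+k-1}$. By Lemma 3, if $I_{g+k-1}$ is alive at round $m$, then $I_g$ is alive at round $m+1$. Starting from $I_p$ at round $0$, we get $\sigma_k>m$ whenever $m(k-1)<p$. The last assertion follows by combining the two bounds. □

## 7 Rank-one facets in the cutting stock relaxation

The relaxation in [10, Section 9] minimizes $\sum_{i\in N}y_i$ over $y\ge0$ and patterns $x^1,\dots,x^n$. All patterns lie in the same polytope, given by a knapsack constraint and bounds. For each product $c$, facets of $conv(S)$, with $r$ equal to its demand, are imposed on $((x^i_c)_{i\in N},y)$. It was proved there that the facets with $p=1$ give the full bound when the knapsack constraints are dropped. The case with these constraints was left open.

**Proposition 5** *With the knapsack constraints present, the facets with $p=1$ give the same bound as all facets.*

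*Proof* Take a feasible point that satisfies the facets with $p=1$. Replace every $x^i$ by the average pattern, and every $y_i$ by the average of $y$. The objective value is unchanged, and the patterns stay in the polytope. At the new point, the left side of any facet is an average of left sides of one-row facets at the old point. It is therefore at least one. □

## 8 Concluding Remarks

We found the split-rank of every inequality (F), and the least number of atoms that derives it from an orthant disjunction. The $t$-branch rank is determined exactly for spread and for narrow inequalities, and to within one for balanced ones. For the remaining inequalities we have only the bounds of Theorem 2(1). For spread inequalities and $k\ge3$, the two bounds on $\sigma_k$ differ by a factor of at most two, and the exact value is open in general.

## Appendix: Additional Proofs

We use Sperner's theorem [11]: a family of subsets of a $t$-element set, none containing another, has at most $\binom t{\lfloor t/2\rfloor}$ members.

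**Proposition 6** *Let $t\ge1$, and let $\beta,f$ be as in Section 5. Let $s$ be an integer with $s=0$ or $s\ge f$. Let $I\subseteq P^*$ satisfy $|I|>\max\{f,\beta s\}$. Then there are compact sets $K_{I',h}\subset T_{I',h}$, for $h\in I'\subseteq I$ and $|I'|>s$, such that every $t$-branch split disjunction meets one of them.*

*Proof* Suppose not. Then for each $\nu\in\mathbb N$ there are $t$ strips that cover, in every such $T_{I',h}$, the compact set of points at distance at least $1/\nu$ from its complement in $\mathbb R^{I'}$. Pass to a subsequence along which each coefficient of each of the $t$ splits is either constant or tends to infinity in absolute value.

Let $\mathcal Z$ be the set of splits whose $\pi_0$ is constantly zero. For $h\in I$, put

$$A(h)=\{\text{splits in }\mathcal Z\text{ whose }\pi_h\text{ is constantly zero}\},\qquad C(h)=\{q\in I:A(q)\supseteq A(h)\}.$$

Call $h$ *light* if $|C(h)|\le s$, and *heavy* otherwise.

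*Counting light indices.* Every light index lies in $C(h)$ for some light $h$ whose set $A(h)$ is inclusion-minimal among those of the light indices. The set $C(h)$ depends only on $A(h)$. By Sperner's theorem, there are at most $\binom{|\mathcal Z|}{\lfloor|\mathcal Z|/2\rfloor}s$ light indices. If $\mathcal Z=\emptyset$ there are none, because then $C(h)=I$. So their number is at most $\beta s$, and at most $(\beta-1)s$ if $|\mathcal Z|<t$.

*Counting heavy indices.* Let $h$ be heavy, and put $I'=C(h)$. Call a split *tame* if $\pi_0$ and all $\pi_q$, $q\in I'$, are constant. If a split is not tame, the volume of its strip inside any fixed ball of $\mathbb R^{I'}$ tends to zero. Indeed, either its width in a coordinate direction tends to zero, or it eventually misses the ball.

Let $\Omega$ be the closure of the part of $\mathbb R^{I'}$ covered by the tame strips. If $T_{I',h}\setminus\Omega$ were nonempty, it would contain a closed ball. For large $\nu$ the other strips would have to cover this ball, which is impossible. Hence $T_{I',h}\subseteq\Omega$, and so $\Sigma_h\subseteq\Omega$.

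The strips of $A(h)$ miss $\mathbb R^{I'}$. A tame split of $\mathcal Z\setminus A(h)$ has $|\pi^Tx|>1$ on $\Sigma_h$, so its closed strip misses $\Sigma_h$. Thus $\Sigma_h$ is covered by closed tame strips with $\pi_0\ge1$. In particular, there are no heavy indices if $|\mathcal Z|=t$.

Say that such a split *serves* $h$ if its closed strip meets $\Sigma_h$ in positive length. Then

$$\pi_h\ge1,\qquad\pi_h(j_h-1)\le\pi_0<\pi_hj_h,\tag{5}$$

and this length is at most $1/\pi_h$. Since $\Sigma_h$ has length one,

$$\sum_{\text{splits serving }h}\frac1{\pi_h}\ge1.\tag{6}$$

By (5), $j_h=\lfloor\pi_0/\pi_h\rfloor+1$. The rows are distinct, so the indices served by one split have distinct values $\pi_h$. By (6), every heavy index is served by a split with $\pi_h\le t$. Hence there are at most $t^2$ heavy indices.

Now suppose that (F) is narrow. If one split serves $h$ and $h'$, then (5) gives

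$$\pi_h\le\frac{\pi_0}{j_1-1}\le\frac{2\pi_0}{j_p}<2\pi_{h'}.$$

Its values $\pi_h$ are thus distinct integers in an interval $[\mu,2\mu-1]$, where $\mu$ is the least of them. Their reciprocals sum to at most one. Summing (6) over the heavy indices shows that there are at most $t$ of these. In either case there are at most $f$ heavy indices.

*Conclusion.* If $s=0$, then $|I|\le f$. If $s\ge f$ and $|\mathcal Z|=t$, then $|I|\le\beta s$. If $s\ge f$ and $|\mathcal Z|<t$, then $|I|\le(\beta-1)s+f\le\beta s$. Each case contradicts the hypothesis. □

When the atoms are half-spaces, the next statement is a familiar consequence of the cylinder structure of maximal lattice-free sets [8]. For general atoms we use Rado's theorem [9]: finitely many finite sets of vectors have linearly independent representatives if and only if the union of any $c$ of them spans a space of dimension at least $c$.

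**Proposition 7** *If polyhedra $D_1,\dots,D_k$ cover $\mathbb Z^d$, then there is a subspace $L\subseteq\mathbb R^d$ of codimension at most $k-1$ with $\mathbb Z^d+L\subseteq\bigcup_iD_i$.*

*Proof* Describe $D_i$ by finitely many inequalities $c^Tx\le c_0$, and let $V_i$ be the set of their normals $c$. For $J\subseteq\{1,\dots,k\}$, let $W_J$ be the span of $\bigcup_{i\in J}V_i$. Choose any $J$ that maximizes $|J|-\dim W_J$. We claim that the polyhedra $D_i$, $i\in J$, cover $\mathbb Z^d$.

By maximality, $\dim W_{J\cup J'}-\dim W_J\ge|J'|$ for every $J'$ disjoint from $J$. Rado's theorem in $\mathbb R^d/W_J$ gives vectors $c^i\in V_i$, $i\notin J$, that are linearly independent modulo $W_J$. So there is $w\in W_J^\perp$ with $w^Tc^i=1$ for all $i\notin J$. By Dirichlet's approximation theorem, there are $\lambda_\nu\to\infty$ and $u^\nu\in\mathbb Z^d$ with $u^\nu-\lambda_\nu w\to0$.

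Suppose that $z\in\mathbb Z^d$ lies in no $D_i$ with $i\in J$. The complements of these polyhedra are open and invariant under translation along $w$. Hence, for large $\nu$, the integer point $z+u^\nu$ lies in none of them. It also avoids every $D_i$ with $i\notin J$, since $(z+u^\nu)^Tc^i\to\infty$. This contradiction proves the claim.

The empty family covers nothing, so $J=\emptyset$ is not a maximizer. Hence $\dim W_J\le|J|-1\le k-1$. Each $D_i$ with $i\in J$ is invariant under $L=W_J^\perp$, and the result follows. □
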